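\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\NUH}{\mathcal{N}_{\mathrm{UH}}}
\newcommand{\tr}{\mathsf{T}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Inter-Helper Communication for Hierarchical Secure Coded Gradient Aggregation With and Without a Trusted Dealer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical secure coded gradient aggregation, $K$ users reach a master through $N$ helpers. Only $N_r$ links of each user and $N_r$ links of the master are sure to deliver, up to $T$ helpers collude, and the helpers may exchange one round of messages. Lu, Cheng, Kang and Liu proved that for $1\le T<N_r<N$ the optimal user-to-helper and helper-to-master rates both equal $1/d$, where $d=N_r-T$. Their scheme needs a trusted dealer, and its inter-helper messages and keys grow linearly with $K$. We determine what it costs the helpers to operate at these two optimal rates. Let $K\ge2$ and $\rho=1-(1-1/d)^K$. We show that the dealer can be removed. Without it, the minimum rate per inter-helper link, randomness per helper and total helper randomness are exactly $\rho/d$, $T\rho/d$ and $NT\rho/d$, and one scheme attains all three. With a dealer, the minimum rate per inter-helper link is exactly $\rho/N_r$. For $N=N_r+1$ we also determine the dealer's optimal key rates, up to a factor that tends to one exponentially in $K$. The factor $\rho$ is achieved by letting each user encode along its own axis of a tensor. The converse bounds hold for all schemes, linear or not.
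\end{abstract}

\section{Introduction}
Federated learning trains a model from gradients computed on the devices of many users. These gradients are sensitive, and secure aggregation \cite{Bonawitz} lets a server obtain their sum and nothing else. Schemes with information-theoretic security that tolerate user dropouts were given in \cite{ZhaoSun,LightSecAgg}.

When the users are far from the server, a layer of helpers is placed between them. Prakash \emph{et al.} \cite{Prakash} introduced coded gradient aggregation for such a network with straggling user-to-helper links, and its communication costs were studied further in \cite{Sasidharan,Krishnan}. These works impose no security constraint. Liang \emph{et al.} \cite{Liang} treat a secure version in which the servers do not communicate with each other. Optimal communication and key rates are known for several networks in which the \emph{users} hold correlated keys and are attached to prescribed relays or servers \cite{ZhangHSA,ZhangCyclic,LiMulti}, and dropouts in such a network are studied in \cite{LiDropout}.

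The closest work is that of Lu, Cheng, Kang and Liu \cite{Lu}, whose model we adopt. There, each of $K$ users reaches an unpredictable set of at least $N_r$ out of $N$ helpers. The helpers exchange one round of messages, the master decodes from any $N_r$ of them, and up to $T$ helpers may collude. The main theorem of \cite{Lu} says that the problem is feasible exactly when $N_r>T$, and that both hops then have optimal rate $1/(N_r-T)$. The scheme repairs every lost message separately, using correlated keys from a trusted third party, which we call the dealer. The keys and the inter-helper messages are not charged in that theorem, and their sizes are linear in $K$.

In this paper, we add these costs to the rate region. Assume $K\ge2$ and $1\le T<N_r<N$, and let both hops operate at their optimal rate. We show that the dealer is unnecessary, and we characterize exactly the inter-helper rate and the helper randomness that are needed without one. We also find the exact inter-helper rate with a dealer, which is smaller by the factor $(N_r-T)/N_r$. All these quantities stay bounded as $K$ grows. For $N=N_r+1$, we obtain in addition the dealer's optimal key rates as $K\to\infty$.

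Several of our tools are classical. The users apply ramp secret sharing \cite{Blakley}, as in \cite{Lu}. The helpers reshare linear combinations of their shares, as in secure multiparty computation \cite{BGW,FranklinYung}. Huang and Bruck \cite{HuangBruck} used this technique to repair secret sharing schemes without a trusted party, with a bandwidth that is optimal within a factor of two for rate-optimal schemes. Our dealer secret-shares the pads, an idea found in \cite{ZhaoSun,LightSecAgg}, and the two-layer responses resemble those of \cite{HuangCESS}. Giving each party one coordinate of a symbol index is familiar from storage codes \cite{YeBarg}. What is new here is the use of such indexing to align the contributions of different users at every helper, the resulting exact rates, and the converse bounds.

\subsection{Paper Organization}
Section \ref{sec2} describes the model, and Section \ref{sec3} states the theorems. Section \ref{sec4} gives an example followed by the general schemes. Section \ref{sec5} proves the lower bounds, and Section \ref{sec6} concludes.

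\subsection{Notations}
We write $[a]=\{1,\dots,a\}$. A set used as a subscript collects the corresponding variables, as in $X_{k,\cA}=(X_{k,n})_{n\in\cA}$ and $M_{p\to\cA}=(M_{p\to j})_{j\in\cA}$. Entropies are in $q$-ary units.

\section{System Model}\label{sec2}
There are $K\ge2$ users, $N$ helpers and one master, joined by private links. We assume $1\le T<N_r\le N-1$, and we work over a field $\F$ with $q>N$. Throughout,
\begin{equation}
d\triangleq N_r-T,\qquad \theta\triangleq 1-\frac1d,\qquad \rho\triangleq1-\theta^K .
\end{equation}
User $k$ has a gradient $W_k$, uniform on $\F^L$, and private randomness $F_k$. Helper $n$ has a key $Z_n$. All variables take finitely many values, and $W_1,\dots,W_K$, $F_1,\dots,F_K$ and the tuple $Z_{[N]}$ are mutually independent. The master wants $W=\sum_kW_k$. We distinguish two settings.
\begin{itemize}
\item \emph{With a dealer}, as in \cite{Lu}, the keys $Z_1,\dots,Z_N$ may have any joint distribution.
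\item \emph{Without a dealer}, the keys are mutually independent, so each helper can generate its own.
\end{itemize}

\subsubsection{Users Uploading Phase}
User $k$ sends helper $n$ a message $X_{k,n}$ of $L_X$ symbols, which is a function of $(W_k,F_k)$. It is delivered if $n\in\cN_k$. The \emph{pattern} $\boldsymbol\nu=(\cN_1,\dots,\cN_K)$ is arbitrary subject to $|\cN_k|\ge N_r$. The keys and the users' messages are fixed before the pattern is known. Helper $n$ receives $B_n\triangleq(X_{k,n})_{k:\,n\in\cN_k}$. Only the \emph{surviving} helpers, those in $\NUH\triangleq\bigcup_k\cN_k$, take part in the remaining phases.

\subsubsection{Sharing and Computation Phase}
For distinct $n,j\in\NUH$, helper $n$ sends helper $j$ a message $M_{n\to j}$ of at most $L_M$ symbols, which is a function of $(B_n,Z_n)$. Let $\cM_j$ collect the messages sent to helper $j$. This helper then forms a response $Y_j$ of at most $L_Y$ symbols from $(B_j,Z_j,\cM_j)$. All these functions may depend on $\boldsymbol\nu$, which we omit from the notation.

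\subsubsection{Reconstruction Phase}
The master receives the responses of at least $N_r$ surviving helpers. The following constraints are imposed for every pattern.

\subsubsection*{Correctness}
For all $\cA\subseteq\NUH$ with $|\cA|\ge N_r$,
\begin{equation}\label{correct}
H(W\mid Y_{\cA})=0.
\end{equation}

\subsubsection*{Security Against Helpers}
For all $\cU\subseteq[K]$ and all $\cT\subseteq[N]$ with $|\cT|\le T$,
\begin{equation}\label{secH}
I\big(W_{[K]};X_{[K],\cT},Z_\cT,\cM_\cT\mid W_\cU,F_\cU\big)=0.
\end{equation}

\subsubsection*{Security Against the Master}
For the same $\cU$ and $\cT$,
\begin{equation}\label{secM}
I\big(W_{[K]};Y_{\NUH},X_{[K],\cT},Z_\cT,\cM_\cT\mid W,W_\cU,F_\cU\big)=0.
\end{equation}

The rates of a scheme are
\begin{equation}
R_X=\frac{L_X}{L},\quad R_Y=\frac{L_Y}{L},\quad R_M=\frac{L_M}{L},\quad R_Z=\frac{\max_nH(Z_n)}{L},\quad R_\Sigma=\frac{H(Z_{[N]})}{L}.
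\end{equation}
A five-tuple is achievable if some scheme satisfies \eqref{correct}--\eqref{secM} with rates no larger than its entries. Let $\mathcal R_{\rm dealer}$ and $\mathcal R_{\rm free}$ be the closures of the sets of achievable tuples with and without a dealer.

For the present range of parameters, \cite[Theorem 1]{Lu} states that the optimal region for $(R_X,R_Y)$ with a dealer is $\{R_X\ge1/d,\ R_Y\ge1/d\}$. We study the remaining three rates at its corner point, and so we define
\begin{equation}
\mathcal C_{\rm dealer}\triangleq\big\{(R_M,R_Z,R_\Sigma):(\tfrac1d,\tfrac1d,R_M,R_Z,R_\Sigma)\in\mathcal R_{\rm dealer}\big\},
\end{equation}
and $\mathcal C_{\rm free}$ in the same way.

\section{Main Results}\label{sec3}
All three theorems assume $K\ge2$ and $1\le T<N_r\le N-1$.

\begin{Theo}\label{T1}
The rates $R_X=R_Y=1/d$ are achievable without a dealer, and
\begin{equation}
\mathcal C_{\rm free}=\Big\{(R_M,R_Z,R_\Sigma):\ R_M\ge\frac{\rho}{d},\ \ R_Z\ge\frac{T\rho}{d},\ \ R_\Sigma\ge\frac{NT\rho}{d}\Big\}.
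\end{equation}
\end{Theo}

\begin{Theo}\label{T2}
The minimum of $R_M$ over $\mathcal C_{\rm dealer}$ is $\rho/N_r$. It is attained with $R_Z=\frac{T\rho(N+d)}{N_rd}$ and $R_\Sigma=\frac{NT\rho}{d}$. Moreover, every tuple in $\mathcal R_{\rm dealer}$ satisfies
\begin{equation}\label{line}
N_rR_M\ge\rho\,d\,\big(1-(d-1)R_X\big).
\end{equation}
\end{Theo}

\begin{Theo}\label{T3}
Let
\[
\delta\triangleq\Big(\frac{N_r}{N_r+1}\Big)^{K-1},\qquad
\mathbf t\triangleq\Big(\frac1{N_r},\ \frac{T(d+1)}{N_rd},\ \frac{T(d+1)}{d}\Big).
\]
Every triple in $\mathcal C_{\rm dealer}$ is at least $(1-\delta)\mathbf t$ in each coordinate. If $N=N_r+1$, then in addition:
\begin{enumerate}
\item $\mathbf t\in\mathcal C_{\rm dealer}$, so $\mathbf t$ is optimal in all three coordinates as $K\to\infty$;
\item the projection of $\mathcal R_{\rm dealer}$ onto $(R_X,R_M)$ is exactly the set defined by $R_X\ge1/d$, $R_M\ge0$ and \eqref{line}.
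\end{enumerate}
\end{Theo}

\begin{IEEEproof}
The schemes are in Section \ref{sec4}, and the lower bounds are in Section \ref{sec5}.
\end{IEEEproof}

\begin{remark}
In the scheme of \cite{Lu}, a surviving helper may miss $K-1$ messages, and there are separate keys for every user and every receiving helper. Its rates compare with ours as follows. All four rows have $R_X=R_Y=1/d$.
\[
\begin{array}{l|c|ccc}
&\text{Dealer}&R_M&R_Z&R_\Sigma\\\hline
\text{Lu \emph{et al.}}&\text{yes}&(K-1)/d&K(N-1)/d&KN(N_r-1)/d\\
\text{Theorem \ref{T1}}&\text{no}&\rho/d&T\rho/d&NT\rho/d\\
\text{Theorem \ref{T2}}&\text{yes}&\rho/N_r&T\rho(N+d)/(N_rd)&NT\rho/d\\
\text{Theorem \ref{T3}, }N=N_r+1&\text{yes}&1/N_r&T(d+1)/(N_rd)&T(d+1)/d
\end{array}
\]
Since $\rho\le1$, the dealer-free scheme improves all three rates by a factor of at least $K-1$.
\end{remark}

\begin{remark}
The optimal schemes use $L=d^{K+1}$ without a dealer and $L=N_rd^{K+1}$ with one. Exact optimality requires $d^K\mid L$, because $L_M$ is an integer and $\rho$ has denominator $d^K$ in lowest terms. If $\rho$ is replaced by $1$ in the rates, then $L=d$ and $L=N_rd$ suffice (Remark \ref{short}).
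\end{remark}

\section{Proof of Theorems \ref{T1}--\ref{T3}: Achievability}\label{sec4}

\subsection{Motivating Example: $K=2$, $N=4$, $N_r=3$, $T=1$}
We take the parameters and the pattern of the example in \cite{Lu}, namely $q=7$, $\cN_1=\{1,2,3\}$ and $\cN_2=\{1,2,4\}$. Let $L=8$, and view each gradient as two layers, each a $2\times2$ matrix.

For each layer, a user sends helper $n$ the vector $A_1+nA_2+n^2A_3$, where $A_3$ is fresh uniform noise. For user $1$, $A_1$ and $A_2$ are the \emph{rows} of the layer. For user $2$, they are its \emph{columns}. Interpolation expresses each layer of $W$ as $V_1+V_2+V_3+V_4$, where helper $n$ knows $V_n$. For instance, writing $x_1$ and $x_2$ for the row and the column that helper $1$ receives for this layer,
\[
V_1=\begin{bmatrix}3\\1\end{bmatrix}x_1+x_2\begin{bmatrix}5&5\end{bmatrix},
\qquad\text{so that}\qquad
\begin{bmatrix}1&4\end{bmatrix}V_1\begin{bmatrix}1\\6\end{bmatrix}=0 .
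\]
Thus $V_1$ lies in a known three-dimensional space, and the same is true of every $V_n$. Had both users encoded rows, $V_1$ would have filled all four dimensions.

Let $\bar V_n^{(1)},\bar V_n^{(2)}\in\mathbb F_7^3$ be the coordinates of helper $n$'s two layers in a basis $\mathbf U_n$ of its space. The helper draws its own uniform $Z_n\in\mathbb F_7^3$ and sends
\[
M_{n\to j}=\bar V_n^{(1)}+j\bar V_n^{(2)}+j^2Z_n .
\]
Helper $j$ responds with
\[
Y_j=\sum_n\mathbf U_nM_{n\to j}=W^{(1)}+jW^{(2)}+j^2\sum_n\mathbf U_nZ_n .
\]
Any three responses give $W$, and every message that a helper receives is masked by fresh noise. The rates are $R_X=R_Y=1/2$ and $(R_M,R_Z,R_\Sigma)=(3/8,3/8,3/2)$, with no dealer. The scheme of \cite{Lu} has $(1/2,3,8)$.

\subsection{Users Uploading Phase for Arbitrary $K,N,N_r,T$}
Fix distinct nonzero $\alpha_1,\dots,\alpha_N\in\F$. For blocks $A_1,\dots,A_{N_r}$ of equal size, put
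\begin{equation}\label{phi}
\phi_n(A_1,\dots,A_{N_r})\triangleq\sum_{i=1}^{N_r}\alpha_n^{i-1}A_i .
\end{equation}
When the blocks are the columns of a matrix $A$, this equals $A\mathbf g_n$ with $\mathbf g_n=(1,\alpha_n,\dots,\alpha_n^{N_r-1})^\tr$. Since Vandermonde matrices are invertible, we have two properties.
\begin{itemize}
\item[(P1)] Each block is a linear combination, with scalar coefficients, of any $N_r$ of the values $\phi_n$.
\item[(P2)] If $|\cT|=T$ and $A_1,\dots,A_d$ are fixed, then the map $(A_{d+1},\dots,A_{N_r})\mapsto(\phi_j)_{j\in\cT}$ is a bijection.
\end{itemize}

Let $L=d^Km$, where $m$ will be chosen later. Write every gradient as a matrix with $m$ columns and with rows indexed by $(i_1,\dots,i_K)\in[d]^K$. Let $W_{k,i}$ be the submatrix of $W_k$ formed by the rows with $i_k=i$. User $k$ draws independent uniform blocks $F_{k,1},\dots,F_{k,T}$ of the same size and sends
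\begin{equation}\label{upload}
X_{k,n}=\phi_n(W_{k,1},\dots,W_{k,d},F_{k,1},\dots,F_{k,T}).
\end{equation}
Hence $L_X=L/d$. Put $u\triangleq d^K-(d-1)^K=\rho d^K$.

\begin{lemma}\label{L1}
For every pattern there are matrices $\mathbf U_n\in\F^{d^K\times u}$, depending only on the pattern, and matrices $\bar V_n\in\F^{u\times m}$, computable from $B_n$, such that
\begin{equation}\label{sum}
W=\sum_{n\in\NUH}\mathbf U_n\bar V_n .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By (P1), there are vectors $\mathbf a_{k,n}\in\F^d$, depending only on the pattern, such that $W_{k,i}=\sum_{n\in\cN_k}\mathbf a_{k,n}(i)X_{k,n}$ for all $i\in[d]$. Set $\mathbf a_{k,n}=0$ for $n\notin\cN_k$. Let $V_{k,n}$ be the $d^K\times m$ matrix whose rows with $i_k=i$ form the block $\mathbf a_{k,n}(i)X_{k,n}$, and let $V_n=\sum_kV_{k,n}$. Then $V_n$ is computable from $B_n$, and $W=\sum_{n\in\NUH}V_n$.

Fix $n$, and identify $\F^{d^K}$ with $(\F^d)^{\otimes K}$. For each $k$, choose a basis $\mathbf b_{k,1},\dots,\mathbf b_{k,d}$ of $\F^d$ such that $\mathbf a_{k,n}$ is a multiple of $\mathbf b_{k,1}$. Every column of $V_{k,n}$ lies in the span of the tensors $\mathbf b_{1,i_1}\otimes\dots\otimes\mathbf b_{K,i_K}$ with $i_k=1$. So every column of $V_n$ lies in the span of the tensors with at least one index equal to $1$. There are exactly $u$ of these. Take them as the columns of $\mathbf U_n$, and define $\bar V_n$ by $V_n=\mathbf U_n\bar V_n$.
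\end{IEEEproof}

In the schemes below, the formulas for $M_{n\to j}$ and $Y_j$ make sense for all $n\in\NUH$ and $j\in[N]$. The message $M_{n\to n}$ is computed locally, and nothing is actually sent to or by a helper that did not survive. For $|\cT|=T$, let
\[
M^\cT\triangleq(M_{n\to j})_{n\in\NUH\setminus\cT,\ j\in\cT},\qquad \Omega\triangleq(X_{[K],\cT},Z_\cT,M^\cT).
\]
Then $\Omega$ determines $\cM_\cT$ and $Y_\cT$.

\begin{lemma}\label{L2}
Suppose that each user encodes $d$ blocks of its gradient as in \eqref{upload}, and that the following hold for every pattern and every $\cT$ of size $T$.
\begin{itemize}
\item[(S1)] $M^\cT$ is uniform and independent of $(W_{[K]},F_{[K]},Z_\cT)$.
\item[(S2)] $Y_{\NUH}$ is a function of $(W,\Omega)$.
\end{itemize}
Then \eqref{secH} and \eqref{secM} hold.
\end{lemma}
\begin{IEEEproof}
Enlarging $\cT$ can only increase the left-hand sides, so let $|\cT|=T$. By (S1), the pair $(Z_\cT,M^\cT)$ is independent of $(W_{[K]},F_{[K]})$. By (P2), the messages $X_{k,\cT}$ with $k\notin\cU$ are jointly uniform and independent of $(W_{[K]},F_\cU)$. The messages with $k\in\cU$ are functions of $(W_\cU,F_\cU)$. Hence $I(W_{[K]};\Omega\mid W_\cU,F_\cU)=0$, which gives \eqref{secH}. Since $W$ is a function of $W_{[K]}$, we also have $I(W_{[K]};\Omega\mid W,W_\cU,F_\cU)=0$. Together with (S2), this gives \eqref{secM}.
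\end{IEEEproof}

\subsection{Scheme for Theorem \ref{T1}}
Take $m=d$. Helper $n$ draws its own uniform key $Z_n\in\F^{u\times T}$. The messages and responses are
\begin{equation}
M_{n\to j}=[\bar V_n,\ Z_n]\,\mathbf g_j,\qquad
Y_j=\sum_{n\in\NUH}\mathbf U_nM_{n\to j}.
\end{equation}

\subsubsection*{Proof of Correctness}
By \eqref{sum}, $Y_j=[W,\ P]\,\mathbf g_j$ with $P=\sum_{n\in\NUH}\mathbf U_nZ_n$. By (P1), any $N_r$ responses determine $W$.

\subsubsection*{Security}
The keys $Z_n$ with $n\notin\cT$ are uniform and independent of each other and of $(W_{[K]},F_{[K]},Z_\cT)$. So (P2) gives (S1). By (P2) again, $W$ and $Y_\cT$ determine $P$, and hence all responses. This is (S2).

\subsubsection*{Rate}
We have $L=d^{K+1}$, $L_Y=d^K$, $L_M=u$ and $H(Z_n)=Tu$. So $R_Y=1/d$ and $(R_M,R_Z,R_\Sigma)=(\rho/d,\,T\rho/d,\,NT\rho/d)$.

\subsection{Scheme for Theorem \ref{T2}}\label{schemeB}
With a dealer, the $T$ noise columns can be laid on top of data columns, because the dealer can supply shares of the noise in advance.

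Take $m=N_rd$. Split the columns of $W$ and of $\bar V_n$ into $d$ groups of $N_r$ columns, denoted $W^{(c)}$ and $\bar V_n^{(c)}$ for $c\in[d]$. The dealer draws independent uniform $Q_{n,i}\in\F^{u\times T}$ for $n\in[N]$ and $i\in[N_r]$, and sets
\begin{equation}
S_{n,j}=\phi_j(Q_{n,1},\dots,Q_{n,N_r}),\qquad Z_j=\big(Q_{j,[d]},\ S_{[N],j}\big).
\end{equation}
The message $M_{n\to j}$ consists of the $d$ vectors
\begin{equation}
M^{(c)}_{n\to j}=\big(\bar V_n^{(c)}+[\mathbf 0,\ Q_{n,c}]\big)\mathbf g_j,\qquad c\in[d],
\end{equation}
where $\mathbf 0$ has $d$ columns. Put $Q_i=\sum_{n\in\NUH}\mathbf U_nQ_{n,i}$. The response $Y_j$ has two parts:
\begin{subequations}
\begin{align}
\sum_{n\in\NUH}\mathbf U_nM^{(c)}_{n\to j}&=\big(W^{(c)}+[\mathbf 0,\ Q_c]\big)\mathbf g_j,\qquad c\in[d],\label{partA}\\
\sum_{n\in\NUH}\mathbf U_nS_{n,j}&=\phi_j(Q_1,\dots,Q_{N_r}).\label{partB}
\end{align}
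\end{subequations}

\subsubsection*{Proof of Correctness}
By (P1), any $N_r$ responses give $Q_{[d]}$ through \eqref{partB}, and $W^{(c)}+[\mathbf 0,Q_c]$ through \eqref{partA}. Subtraction gives $W$.

\subsubsection*{Security}
For $n\notin\cT$, the keys $Z_\cT$ involve $Q_{n,[N_r]}$ only through $S_{n,\cT}$, which is independent of $Q_{n,[d]}$ by (P2). So the pads $Q_{n,c}$ with $n\notin\cT$ and $c\in[d]$ remain jointly uniform given $(W_{[K]},F_{[K]},Z_\cT)$. Each pad occupies the last $T$ columns, so (P2) gives (S1).

Given $W$, the values \eqref{partA} for $j\in\cT$ determine $Q_{[d]}$ by (P2). The values \eqref{partB} for $j\in\cT$ then determine $Q_{d+1},\dots,Q_{N_r}$. This gives (S2).

\subsubsection*{Rate}
We have $L=N_rd^{K+1}$, $L_Y=d^K(d+T)=L/d$ and $L_M=ud=\rho L/N_r$. Also $H(Z_j)\le uT(d+N)$ and $H(Z_{[N]})\le NN_ruT$. These are the rates in Theorem \ref{T2}.

\begin{remark}\label{short}
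We may instead write each gradient as a single row of $m$ symbols, cut into $d$ blocks. Then \eqref{sum} holds with $u=1$ and $\mathbf U_n=1$. Both schemes go through with $L=m$ and with $\rho$ replaced by $1$.
\end{remark}

\subsection{Schemes for Theorem \ref{T3}}
Let $N=N_r+1$.

\subsubsection*{Part 1}
Write each gradient as a $d\times N_r$ matrix, and let every user apply \eqref{upload} to its $d$ rows. By (P1), $W=\sum_{n\in\NUH}V_n$ with $V_n\in\F^{d\times N_r}$ computable from $B_n$. The dealer draws independent uniform $Q_1,\dots,Q_N\in\F^{d\times T}$ and $Q'\in\F^{T\times T}$. Let $Q=\sum_{n\in[N]}Q_n$, and let $S_j$ be $\phi_j$ applied to the $d$ rows of $Q$ followed by the $T$ rows of $Q'$. The keys are $Z_j=(Q_j,S_j)$.

If all $N$ helpers survive, set
\[
M_{n\to j}=\big(V_n+[\mathbf 0,\ Q_n]\big)\mathbf g_j,\qquad
Y_j=\Big(\sum_nM_{n\to j},\ S_j\Big)=\Big(\big(W+[\mathbf 0,\ Q]\big)\mathbf g_j,\ S_j\Big).
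\]
Any $N_r$ responses give $Q$ and $W+[\mathbf 0,Q]$, and hence $W$. By (P2), $S_\cT$ is independent of $Q_{[N]}$, so the pads $Q_n$ with $n\notin\cT$ are jointly uniform given $(W_{[K]},F_{[K]},Z_\cT)$. This gives (S1). Given $W$, the responses $Y_\cT$ determine first $Q$ and then $Q'$, which gives (S2).

Otherwise exactly $N_r$ helpers survive, and all the sets $\cN_k$ coincide. The helpers then exchange nothing and respond with $Y_j=\sum_kX_{k,j}$. Correctness follows from (P1), (S1) is vacuous, and (S2) follows from (P2).

Here $L=N_rd$, $L_X=L_Y=N_r$, $L_M=d$ and $H(Z_j)\le T(d+1)$. Also $H(Z_{[N]})\le NdT+T^2=N_rT(d+1)$. So $\mathbf t\in\mathcal C_{\rm dealer}$.

\subsubsection*{Part 2}
Theorem \ref{T2} achieves $(R_X,R_M)=(1/d,\rho/N_r)$, which settles the case $d=1$. For $d\ge2$, it suffices to achieve $(1/(d-1),0)$ with the other rates finite. Running the two schemes independently on different parts of the gradients then gives the segment on which \eqref{line} is an equality.

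Let the users encode $d-1$ data blocks and $T$ noise blocks with a polynomial of degree less than $N_r-1$, in the manner of \eqref{upload}. Every $N_r$-set $\cA\subseteq\NUH$ meets each $\cN_k$ in at least $N_r-1$ helpers. Hence $W=\sum_{n\in\cA}V_n^\cA$ with $V_n^\cA$ computable from $B_n$. Independently for each $N_r$-set $\cA\subseteq[N]$, the dealer draws vectors $(Z_n^\cA)_{n\in\cA}$ in $\F^L$, uniformly subject to having sum zero. The helpers exchange nothing, and $Y_n$ lists $V_n^\cA+Z_n^\cA$ for all $N_r$-sets $\cA\subseteq\NUH$ that contain $n$.

Correctness is immediate, and \eqref{secH} follows as in Lemma \ref{L2}. Now condition on $(W_{[K]},F_{[K]},Z_\cT)$. Independently over $\cA$, the terms sent by $\cA\setminus\cT$ are uniform subject to their sum being $W-\sum_{n\in\cA\cap\cT}(V_n^\cA+Z_n^\cA)$. This distribution depends only on $(W,X_{[K],\cT},Z_\cT)$, so \eqref{secM} follows from \eqref{secH}.

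\section{Converse Proof}\label{sec5}
Fix any scheme satisfying \eqref{correct} and \eqref{secH}, and put
\[
\epsilon\triangleq dL_X-L .
\]
We write $O(\epsilon)$ for a quantity of absolute value at most $c\epsilon$, where $c$ depends only on $K$ and $N$. Every point of $\mathcal C_{\rm free}$ or $\mathcal C_{\rm dealer}$ is approached by schemes with $\epsilon/L\to0$, so these terms vanish from the final bounds.

We use Han's inequality \cite{Han} in the following form. For random variables $A_1,\dots,A_s,C$ and $0\le t\le s$, the average of $H(A_{\mathcal S}\mid C)$ over all $t$-subsets $\mathcal S\subseteq[s]$ is at least $(t/s)H(A_{[s]}\mid C)$.

\subsection{Properties of the Users' Messages}
Part (a) of the next lemma is from \cite{Lu}.

\begin{lemma}\label{L3}
We have $\epsilon\ge0$. For $k\in[K]$ and $\cA,\cT\subseteq[N]$ with $|\cA|=N_r$ and $|\cT|=T$:
\begin{itemize}
\item[(a)] $H(W_k\mid X_{k,\cA})=0$ and $I(W_k;X_{k,\cT})=0$;
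\item[(b)] $I(X_{k,n};X_{k,\cA\setminus\{n\}})\le\epsilon$ for every $n\in\cA$;
\item[(c)] $I(X_{[K],[N]};Z_\cT,\cM_\cT\mid X_{[K],\cT})\le KN\epsilon$ for every pattern.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Consider the pattern with $\cN_i=\cA$ for all $i$. By \eqref{correct}, $W_k$ is determined by $X_{k,\cA}$, the keys and $(W_i,F_i)_{i\ne k}$. The last two are jointly independent of $(W_k,F_k)$, so $H(W_k\mid X_{k,\cA})=0$. The second claim follows from \eqref{secH}.

By (a), every $d$-set $\cD$ disjoint from $\cT$ satisfies
\begin{equation}\label{tight}
L=I(W_k;X_{k,\cD}\mid X_{k,\cT})\le H(X_{k,\cD}\mid X_{k,\cT})\le L+\epsilon .
\end{equation}
In particular, $\epsilon\ge0$.

(b) Apply \eqref{tight} to a partition $\cA=\cT\cup\cD$ with $n\in\cD$. This gives $L\le(d-1)L_X+H(X_{k,n}\mid X_{k,\cA\setminus\{n\}})$. Since $H(X_{k,n})\le L_X$, the claim follows.

(c) By \eqref{tight}, $H(X_{k,n}\mid W_k,X_{k,\cT})\le\epsilon$ for all $k$ and $n$. The mutual information in (c) is at most
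\[
I(W_{[K]};Z_\cT,\cM_\cT\mid X_{[K],\cT})+H(X_{[K],[N]}\mid W_{[K]},X_{[K],\cT}).
\]
The first term is zero by \eqref{secH}, and the second is at most $KN\epsilon$.
\end{IEEEproof}

The next lemma is the source of the factor $\rho$. Suppose that one more user is added to a partial sum, and that an observer sees $N_r-1$ of that user's messages. On average over the missing message, the observer's information about the sum shrinks by the factor $\theta$.

\begin{lemma}\label{L4}
Let $\cA=\cT\cup\cD\subseteq[N]$ be a partition with $|\cT|=T$ and $|\cD|=d$. Let $(S,J)$ be independent of $(W_k,F_k)$, where $S$ takes values in $\F^L$. Then
\begin{equation}
\frac1d\sum_{j\in\cD}\Big[L-H\big(S+W_k\mid J,X_{k,\cA\setminus\{j\}}\big)\Big]\le\theta\,\big[L-H(S\mid J)+\epsilon\big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $G=(S+W_k,J)$. The sum $S+W_k$ is uniform and independent of $J$, and $J$ is independent of $X_{k,\cA}$. Hence the $j$-th bracket on the left equals $I(G;X_{k,\cA\setminus\{j\}})$. Furthermore,
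\begin{equation}\label{swap}
H(W_k\mid G)=H(W_k,S\mid J)-H(S+W_k\mid J)=H(S\mid J).
\end{equation}
By Lemma \ref{L3}(a), $X_{k,\cT}$ is independent of $(W_k,S,J)$, and hence of $(W_k,G)$. Therefore
\begin{subequations}
\begin{align}
\frac1d\sum_{j\in\cD}I(G;X_{k,\cA\setminus\{j\}})
&=\frac1d\sum_{j\in\cD}\Big[H(X_{k,\cD\setminus\{j\}}\mid X_{k,\cT})-H(X_{k,\cD\setminus\{j\}}\mid X_{k,\cT},G)\Big]\nonumber\\
&\le(d-1)L_X-\theta\,H(X_{k,\cD}\mid X_{k,\cT},G)\label{c1}\\
&\le\theta(L+\epsilon)-\theta\,H(W_k\mid X_{k,\cT},G)\label{c2}\\
&=\theta\,\big[L+\epsilon-H(S\mid J)\big],\label{c3}
\end{align}
\end{subequations}
where \eqref{c1} follows from Han's inequality, \eqref{c2} holds because $X_{k,\cA}$ determines $W_k$, and \eqref{c3} uses the independence just noted and \eqref{swap}.
\end{IEEEproof}

\begin{lemma}\label{L5}
For every $N_r$-set $\cA\subseteq[N]$ and every helper $p\notin\cA$, there is a pattern with $\NUH=\cA\cup\{p\}$ and
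\begin{equation}\label{hard}
H(W\mid B_\cA)\ge\rho\,\big(L-(d-1)\epsilon\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We take $\cN_k=(\cA\setminus\{j_k\})\cup\{p\}$, choosing $j_1,\dots,j_K\in\cA$ one after another. Put $\Delta_0=L$ and
\[
\Delta_k=L-H\big(W_1+\dots+W_k\mid(X_{i,\cA\setminus\{j_i\}})_{i\le k}\big).
\]
By Lemma \ref{L4}, every $d$-subset $\cD$ of $\cA$ contains a choice of $j_k$ for which $\Delta_k\le\theta(\Delta_{k-1}+\epsilon)$. Since $d<N_r$, at step $k=2$ we can use a set $\cD$ that excludes $j_1$. Then $j_2\ne j_1$, so all helpers in $\cA\cup\{p\}$ survive. Finally,
\[
\Delta_K\le\theta^KL+(\theta+\dots+\theta^K)\epsilon=(1-\rho)L+(d-1)\rho\epsilon,
\]
and $H(W\mid B_\cA)=L-\Delta_K$.
\end{IEEEproof}

\subsection{With a Dealer: Proof of the Bound on $R_M$}
Whenever $|\cA|=N_r$ and $\NUH=\cA\cup\{p\}$, the responses $Y_\cA$ are functions of $(B_\cA,Z_\cA,M_{p\to\cA})$. So \eqref{correct} gives
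\begin{equation}\label{cut}
H(W\mid B_\cA,Z_\cA,M_{p\to\cA})=0 .
\end{equation}
The keys are independent of the users' variables. Hence, for the pattern of Lemma \ref{L5},
\begin{equation}\label{cut2}
I(W;M_{p\to\cA}\mid B_\cA,Z_\cA)=H(W\mid B_\cA)\ge\rho\,\big(L-(d-1)\epsilon\big).
\end{equation}
The left-hand side is at most $N_rL_M$. Dividing by $L$ and substituting $\epsilon/L=dR_X-1$ gives \eqref{line}. At $R_X=1/d$ it reads $R_M\ge\rho/N_r$. This completes the proof of Theorem \ref{T2} and of Part 2 of Theorem \ref{T3}.

\subsection{Without a Dealer: Proof of the Bounds on $R_M$, $R_Z$ and $R_\Sigma$}
Fix any helper $p$. Choose an $N_r$-set $\cA$ not containing $p$, and take the pattern of Lemma \ref{L5}. Now $Z_p$ is independent of $(W,B_\cA,B_p,Z_\cA)$, and $M_{p\to\cA}$ is a function of $(B_p,Z_p)$. So
\begin{align}
I(B_p;M_{p\to\cA})&=H(M_{p\to\cA})-H(M_{p\to\cA}\mid B_p,W,B_\cA,Z_\cA)\nonumber\\
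&\ge I(W;M_{p\to\cA}\mid B_\cA,Z_\cA)\ \ge\ \rho L-O(\epsilon),\label{f1}
\end{align}
where the last step is \eqref{cut2}. On the other hand, for every $T$-subset $\cT$ of $\cA$,
\begin{equation}\label{f2}
I(B_p;M_{p\to\cT})\le I(X_{[K],p};X_{[K],\cT})+I(B_p;M_{p\to\cT}\mid X_{[K],\cT})=O(\epsilon).
\end{equation}
The first term is bounded by Lemma \ref{L3}(b), using $T+1\le N_r$ and the independence of the users. The second is bounded by Lemma \ref{L3}(c). Subtracting \eqref{f2} from \eqref{f1} gives
\begin{equation}\label{f3}
H(M_{p\to\cA\setminus\cT}\mid M_{p\to\cT})\ge I(B_p;M_{p\to\cA\setminus\cT}\mid M_{p\to\cT})\ge\rho L-O(\epsilon).
\end{equation}
The left-hand side is at most $dL_M$, which proves $R_M\ge\rho/d$.

Let $\eta$ be the average of $H(M_{p\to\cT})$ over the $T$-subsets $\cT$ of $\cA$. By Han's inequality and \eqref{f3},
\[
\frac{N_r}{T}\,\eta\ge H(M_{p\to\cA})\ge\eta+\rho L-O(\epsilon),
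\]
so $\eta\ge T\rho L/d-O(\epsilon)$. By \eqref{f2}, each such $\cT$ satisfies
\[
H(Z_p)\ge H(M_{p\to\cT}\mid B_p)\ge H(M_{p\to\cT})-O(\epsilon).
\]
Averaging gives $H(Z_p)\ge T\rho L/d-O(\epsilon)$. This holds for every $p\in[N]$, and the keys are independent. Hence $R_Z\ge T\rho/d$ and $R_\Sigma\ge NT\rho/d$, which completes the proof of Theorem \ref{T1}.

\subsection{With a Dealer: Proof of the Bounds on $R_Z$ and $R_\Sigma$}
The bound on $R_M$ in Theorem \ref{T3} follows from Theorem \ref{T2}, since $\theta^K\le\delta$. For the keys, we average over a family of patterns. Let $\mathcal V=[N_r+1]$, and set
\[
\cN_K=\mathcal V,\qquad \cN_k=\mathcal V\setminus\{j_k\}\quad(k<K),
\]
where $j_1,\dots,j_{K-1}$ are independent and uniform on $\mathcal V$. Thus $\NUH=\mathcal V$ always. Every entropy below is evaluated for a fixed pattern, and $\mathbb E$ denotes the average over patterns.

Let $\Lambda=X_{K,[N]}$. For $n\in\mathcal V$ and $\mathcal S\subseteq\mathcal V\setminus\{n\}$, define
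\[
g_n(\mathcal S)\triangleq H(M_{n\to\mathcal S}\mid\Lambda,Z_{\mathcal V\setminus\{n\}}).
\]
Fix a partition $\mathcal V=\cT\cup\cD\cup\{p\}$ with $|\cT|=T$ and $|\cD|=d$, and put
\[
\cA=\cT\cup\cD,\qquad C=(\Lambda,B_\cA,X_{[K],\cT}),\qquad P=(M_{n\to\cT})_{n\in\cD}.
\]

\emph{Step 1: $C$ reveals little about $W$.}
Define $\Delta_k$ as in the proof of Lemma \ref{L5}, but with user $i$ revealing its messages to $(\cA\setminus\{j_i\})\cup\cT$. Since $\Lambda$ determines $W_K$ and is independent of the other users, $H(W\mid C)=L-\Delta_{K-1}$.

If $j_k\notin\cD$, which has probability $(T+1)/(N_r+1)$, then $W_k$ is revealed and $\Delta_k=\Delta_{k-1}$. Otherwise $j_k$ is uniform on $\cD$, and Lemma \ref{L4} applies. So
\[
\mathbb E\Delta_k\le\frac{T+1}{N_r+1}\,\mathbb E\Delta_{k-1}+\frac{d-1}{N_r+1}\big(\mathbb E\Delta_{k-1}+\epsilon\big)\le\frac{N_r}{N_r+1}\,\mathbb E\Delta_{k-1}+\epsilon .
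\]
It follows that
\begin{equation}\label{k1}
\mathbb E\,H(W\mid C)\ge(1-\delta)L-O(\epsilon).
\end{equation}
Also, by \eqref{cut} and the independence of the keys from the users' variables,
\begin{equation}\label{k2}
g_p(\cA)\ge H(M_{p\to\cA}\mid C,Z_\cA)\ge H(W\mid C).
\end{equation}

\emph{Step 2: the keys of $\cD$ must mask $P$ and must also help to decode.}
We have
\begin{subequations}
\begin{align}
H(W\mid C)-O(\epsilon)&\le H(W\mid C,Z_\cT,P,M_{p\to\cT})\label{k3a}\\
&\le H(Z_\cD\mid C,Z_\cT,P)+H(M_{p\to\cD}\mid\Lambda,Z_\cA,M_{p\to\cT})\label{k3b}\\
&=H(Z_\cD\mid Z_\cT)-H(P\mid C,Z_\cT)+g_p(\cA)-g_p(\cT),\label{k3c}
\end{align}
\end{subequations}
where \eqref{k3a} follows from Lemma \ref{L3}(c), because $(W,C)$ is a function of $X_{[K],[N]}$ and $C$ contains $X_{[K],\cT}$. Next, \eqref{k3b} follows from \eqref{cut} and the chain rule. Finally, \eqref{k3c} holds because $P$ is a function of $(C,Z_\cD)$ and the keys are independent of $C$. Moreover,
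\begin{subequations}
\begin{align}
H(P\mid C,Z_\cT)&\ge H(P\mid\Lambda,X_{[K],\cT},Z_\cT)-O(\epsilon)\label{k4a}\\
&\ge\sum_{n\in\cD}H\big(M_{n\to\cT}\mid\Lambda,X_{[K],\cA\setminus\{n\}},Z_{\mathcal V\setminus\{n\}}\big)-O(\epsilon)\label{k4b}\\
&\ge\sum_{n\in\cD}g_n(\cT)-O(\epsilon),\label{k4c}
\end{align}
\end{subequations}
where \eqref{k4a} again follows from Lemma \ref{L3}(c). In \eqref{k4b} we use the chain rule and the fact that, for each $n$, the conditioning determines the other components of $P$. For \eqref{k4c}, note that $M_{n\to\cT}$ is a function of $(X_{[K],n},Z_n)$, so Lemma \ref{L3}(b) gives
\[
I\big(M_{n\to\cT};X_{[K],\cA\setminus\{n\}}\mid\Lambda,Z_{\mathcal V\setminus\{n\}}\big)\le\sum_{k<K}I(X_{k,n};X_{k,\cA\setminus\{n\}})\le K\epsilon .
\]
Combining \eqref{k3c} and \eqref{k4c}, we obtain
\begin{equation}\label{k5}
H(Z_\cD\mid Z_\cT)\ge H(W\mid C)+\sum_{n\in\mathcal V\setminus\cT}g_n(\cT)-g_p(\cA)-O(\epsilon).
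\end{equation}

\emph{Step 3: averaging.}
Average over the patterns and over all partitions $(\cT,\cD,p)$. Let $\zeta$, $h$, $\gamma$ and $\Gamma$ be the averages of $H(Z_\cD\mid Z_\cT)$, $H(W\mid C)$, $g_p(\cT)$ and $g_p(\cA)$, respectively. The sum in \eqref{k5} has average $(d+1)\gamma$. Han's inequality gives $\gamma\ge T\Gamma/N_r$, and \eqref{k2} gives $\Gamma\ge h$. Since $T(d+1)\ge N_r$,
\[
\zeta\ge h+\Big(\frac{T(d+1)}{N_r}-1\Big)\Gamma-O(\epsilon)\ge\frac{T(d+1)}{N_r}\,h-O(\epsilon)\ge(1-\delta)\frac{T(d+1)}{N_r}L-O(\epsilon),
\]
where the last step is \eqref{k1}.

Clearly $\zeta\le d\max_nH(Z_n)$. Since $H(Z_\cD\mid Z_\cT)=H(Z_\cA)-H(Z_\cT)$, Han's inequality also gives $\zeta\le(d/N_r)H(Z_{[N]})$. Therefore
\[
R_Z\ge(1-\delta)\frac{T(d+1)}{N_rd},\qquad R_\Sigma\ge(1-\delta)\frac{T(d+1)}{d},
\]
which completes the proof of Theorem \ref{T3}.

\section{Conclusions}\label{sec6}
The optimal rates of \cite{Lu} can be achieved without a trusted dealer, and with helper costs that stay bounded as the number of users grows. At those rates, for $K\ge2$ and $1\le T<N_r<N$, we determined the whole region of inter-helper and randomness rates without a dealer, and the minimum inter-helper rate with one. The dealer's key rates are determined only for $N=N_r+1$, and there only up to the factor $1-\delta$. Their exact values remain open, as does the general tradeoff when $R_X>1/d$.

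\begin{thebibliography}{99}
\bibitem{Bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.
\bibitem{ZhaoSun} Y. Zhao and H. Sun, ``Information theoretic secure aggregation with user dropouts,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 11, 2022.
\bibitem{LightSecAgg} J. So \emph{et al.}, ``LightSecAgg: A lightweight and versatile design for secure aggregation in federated learning,'' in \emph{Proc. MLSys}, 2022.
\bibitem{Prakash} S. Prakash, A. Reisizadeh, R. Pedarsani, and A. S. Avestimehr, ``Hierarchical coded gradient aggregation for learning at the edge,'' in \emph{Proc. IEEE ISIT}, 2020.
\bibitem{Sasidharan} B. Sasidharan and A. Thomas, ``Coded gradient aggregation: A tradeoff between communication costs at edge nodes and at helper nodes,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 40, no. 3, 2022.
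\bibitem{Krishnan} M. N. Krishnan, A. Thomas, and B. Sasidharan, ``Hierarchical coded gradient aggregation based on layered MDS codes,'' in \emph{Proc. IEEE ISIT}, 2023.
\bibitem{Liang} K. Liang, S. Li, M. Ding, and Y. Wu, ``Multi-server secure aggregation with unreliable communication links,'' arXiv:2304.07573, 2023.
\bibitem{ZhangHSA} X. Zhang, K. Wan, H. Sun, S. Wang, M. Ji, and G. Caire, ``Optimal communication and key rate region for hierarchical secure aggregation with user collusion,'' arXiv:2410.14035, 2024.
\bibitem{ZhangCyclic} X. Zhang, Z. Li, K. Wan, H. Sun, M. Ji, and G. Caire, ``Fundamental limits of hierarchical secure aggregation with cyclic user association,'' arXiv:2503.04564, 2025.
\bibitem{LiMulti} Z. Li, X. Zhang, K. Wan, H. Sun, M. Ji, and G. Caire, ``Optimal rate region for multi-server secure aggregation with user collusion,'' arXiv:2601.06836, 2026.
\bibitem{LiDropout} Z. Li, Y. Zhao, X. Zhang, and G. Caire, ``On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience,'' arXiv:2603.19705, 2026.
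\bibitem{Lu} Q. Lu, J. Cheng, W. Kang, and N. Liu, ``Capacity of hierarchical secure coded gradient aggregation with straggling communication links,'' arXiv:2412.11496, 2024.
\bibitem{Blakley} G. R. Blakley and C. Meadows, ``Security of ramp schemes,'' in \emph{Proc. CRYPTO}, 1984.
\bibitem{BGW} M. Ben-Or, S. Goldwasser, and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. ACM STOC}, 1988.
\bibitem{FranklinYung} M. Franklin and M. Yung, ``Communication complexity of secure computation,'' in \emph{Proc. ACM STOC}, 1992.
\bibitem{HuangBruck} W. Huang and J. Bruck, ``Generic secure repair for distributed storage,'' arXiv:1706.00500, 2017.
\bibitem{HuangCESS} W. Huang, M. Langberg, J. Kliewer, and J. Bruck, ``Communication efficient secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 12, 2016.
\bibitem{YeBarg} M. Ye and A. Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 4, 2017.
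\bibitem{Han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol. 36, no. 2, 1978.
\end{thebibliography}

\end{document}
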